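# From Convergent to Robust: A Universal FO-to-ZO Transfer via Input-to-State Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness to gradient errors is normally proved one algorithm at a time, from a Lyapunov function found by hand or by computer. We show that, for linear time-invariant first-order (FO) methods, it follows from convergence alone. Suppose that such a method, with any amount of memory, converges with asymptotic rate $\rho$ on each $\beta$-strongly convex function with $L$-Lipschitz gradient. We prove that it is globally input-to-state stable with exactly the rate $\rho$ and with gain at most $34/((L-\beta)(1-\rho)^2)$. This bound does not depend on the method, the objective or the dimension, and its dependence on $\rho$ is optimal. In particular, every accelerated method of this form has a gain of the smallest possible order, $1/\beta$.

It follows that the zeroth-order (ZO) counterpart of every such method inherits its rate, up to an arbitrarily small loss, with a number of directions that does not depend on the method. For $L_2$-regularised losses of bounded effective rank, the number needed by the mean iterate does not depend on the dimension either. The proof rests on a normal form for all methods with a given rate.

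## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ belongs to the class $\mathcal F_{\beta,L}$ of $\beta$-strongly convex functions with $L$-Lipschitz gradient, $0<\beta<L$. Suppose that all we know about a first-order (FO) method is that it solves (1) at a certain rate. We ask what this implies when the gradients are inexact, and in particular when they come from a zeroth-order (ZO) oracle.

*Motivation:* Most ZO algorithms are obtained by inserting a gradient estimate into an existing FO method. Farzin, Braun and Shames [FBS26] proposed to analyse them through input-to-state stability (ISS). Their guiding principle is that convergence of an FO method should pass to its ZO counterpart, at the same rate and with no separate proof for each algorithm. The same mechanism is applied to deterministic estimators in [FPBS26].

*The convergence–robustness gap:* So far this principle has required more than convergence. The ISS theorems of [FBS26] start from a Lyapunov function, and their gains depend on it. The perturbations are then bounded separately for gradient descent (GD), the heavy ball method (HB) and Nesterov's accelerated gradient (NAG). Those bounds require step sizes below $\beta/(2L^2)$ and momentum of order at most $(\beta/L)^2$, which excludes acceleration.

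General converse Lyapunov theorems do not close this gap. They start from a uniform transient bound, usually lose part of the rate, and give constants that depend on the method. Even for a linear system, the decay rate gives no bound on the gain.

*Related work:* Inexact versions of particular accelerated methods are analysed in [SLB11, CHVL18, VGDS23]. Integral quadratic constraints give sufficient conditions for rates and robustness, to be checked method by method [LRP16, MSE21]. They use the multipliers of [ZF68, WB68] and their exponentially weighted versions [BLR15, Fre18].

The closest converse result is that of Kharitenko and Scherer [KS24]. They show that the multiplier test for absolute stability is exact when all dimensions are allowed; see also [SSCK23]. The duality step in our proof is a weighted version of this idea. It uses convex interpolation [THG17], and its counterexamples are spiral analogues of the cycles in [GTD23]. To our knowledge, no earlier result derives a method-independent ISS estimate from the rate alone. Appendix A gives a further comparison.

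*Contributions:* Our results cover every linear time-invariant method that uses one gradient per step.

(i) We give a normal form for the methods that have rate $\rho$ on $\mathcal F_{\beta,L}$ (Theorem 1).

(ii) We prove that each of them satisfies a global ISS estimate at exactly the rate $\rho$, with explicit constants that depend only on $\rho$, $\beta$ and $L$ (Theorem 2). This is the main result.

(iii) We transfer the rate to the Gaussian ZO counterpart, for its actual iterates and without a variance assumption (Theorem 3). For regularised losses, we bound the mean iterate using a dimension-free number of directions (Theorem 4).

(iv) We construct methods showing that the ISS gain and the loss of rate cannot be improved in general, apart from numerical constants (Theorem 5).

*Outline:* Section 2 introduces the model and states the ISS results. Section 3 treats ZO methods, Section 4 gives extremal examples, and Section 5 concludes. The proofs are in Appendices B–D.

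*Notation:* We write $\ell=L-\beta$ and $\kappa=L/\beta$, and $x^*$ is the minimiser of $f$. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^m}=(E\|X\|^m)^{1/m}$ for a random vector $X$. A sequence $(a_j)$ is identified with the power series $a(\omega)=\sum_j a_j\omega^j$, so that products of series are causal convolutions.

## 2 Preliminaries

### 2.1 Linear methods and perturbations

A *linear method* is a triple $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d}$, $C\in\mathbb R^{1\times d}$ for which some $z^\circ\in\mathbb R^d$ satisfies $Az^\circ=z^\circ$ and $Cz^\circ=1$. With gradient errors $e_k$, it generates

$$z_{k+1}=Az_k+B\big(\nabla f(x_k)+e_k\big),\qquad x_k=Cz_k . \tag{2}$$

Here $z_k\in(\mathbb R^n)^d$, and the matrices act blockwise. A *run from $x_0$* starts at $z_0=z^\circ\otimes x_0$.

This is the model of [LRP16]. It contains GD, HB and NAG with any constant parameters, the triple momentum method [VFL18], optimistic and delayed gradient methods, and methods with several momentum buffers. The memory $d$ is arbitrary.

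**Definition 1.** Let $\rho\in(0,1)$. A linear method *has rate $\rho$* if, for every $n$, every $f\in\mathcal F_{\beta,L}$ on $\mathbb R^n$ and every $z_0$, the solution of (2) with $e\equiv0$ satisfies

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho .$$

No uniformity in $n$, $f$ or $z_0$ is assumed. We associate with the method the rational functions

$$H(s)=-sC(I-sA)^{-1}B,\qquad Z(s)=\frac{1+LH(s)}{1+\beta H(s)} .$$

**Definition 2.** Two non-negative sequences $(a_j)_{j\ge1}$ and $(b_j)_{j\ge1}$ form a *$\rho$-admissible pair* if $a(1/\rho)\le1$, $b(1/\rho)\le1$, and

$$\sum_{i\ge1}a_{j+i}b_i\le a_j,\qquad \sum_{i\ge1}b_{j+i}a_i\le b_j\qquad\text{for all }j\ge1. \tag{3}$$

**Theorem 1 (Normal form).** *If a linear method has rate $\rho$, then $Z(1)=\kappa$ and*

$$Z(\omega/\rho)=Q(\omega)\,\frac{1-b(\omega)}{1-a(\omega)},\qquad |\omega|<1, \tag{4}$$

*where $(a,b)$ is $\rho$-admissible and $Q$ is analytic, with $Q(0)=1$ and $\operatorname{Re}Q\ge0$. Conversely, a linear method that satisfies (4), with $(A,B)$ controllable, has rate $\rho$.*

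All three factors in (4) are normalised, whatever the coefficients of the method. This is the source of the universal constants in the main result. Define

$$\Gamma=\frac{34}{\ell(1-\rho)},\qquad \Lambda=\frac{51\kappa}{\kappa-1}\,\min\Big\{\frac1{1-\rho},\ \frac1{\kappa(1-\rho)^2}\Big\}.$$

**Theorem 2 (Universal ISS estimate).** *Let a linear method have rate $\rho$. Consider any run from $x_0$ on any $f\in\mathcal F_{\beta,L}$, with arbitrary errors, and put*

$$\xi_0=\frac{\rho}{1-\rho}\|\nabla f(x_0)\|,\qquad \xi_{k+1}=\rho\,(\xi_k+\|e_k\|). \tag{5}$$

*(i) For all $k\ge0$,*

$$\|x_k-x^*\|\le\Gamma\xi_k,\qquad \|\nabla f(x_k)\|\le\Lambda\xi_k. \tag{6}$$

*In particular,*

$$\|x_k-x^*\|\le\frac{34\rho}{\ell(1-\rho)^2}\Big(\rho^k\|\nabla f(x_0)\|+\max_{j<k}\|e_j\|\Big). \tag{7}$$

*(ii) Suppose also that $f\in\mathcal F_{\beta+\epsilon\ell,\,L-\epsilon\ell}$ for some $\epsilon\in(0,\frac12)$, and put $\Gamma_\epsilon=9/(\ell\epsilon^2(1-\rho)^2)$. Then, for all $T\ge0$,*

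$$\sum_{k=0}^T\frac{\|x_k-x^*\|^2}{\rho^{2k}}\le\Gamma_\epsilon^2\Big(\frac{\rho^2\|\nabla f(x_0)\|^2}{1-\rho^2}+\sum_{k=0}^T\frac{\|e_k\|^2}{\rho^{2k}}\Big). \tag{8}$$

Thus every method with rate $\rho$ is dominated by the same scalar system (5). The theorem applies at the exact worst-case rate of the method, whether or not that rate is known, and no polynomial factor multiplies $\rho^k$. Substituting the second inequality of (6) into (5) gives the following consequence.

**Corollary 1 (Relative errors).** *If $\|e_k\|\le\alpha\|\nabla f(x_k)\|$ for all $k$, then $\|x_k-x^*\|\le\Gamma\xi_0\,\rho^k(1+\alpha\Lambda)^k$.*

### 2.2 Gaussian smoothing

As in [NS17, FBS26], the *ZO counterpart* of a method replaces $\nabla f(x_k)$ by

$$g_k=\frac1t\sum_{i=1}^t\frac{f(x_k+\mu_ku_{k,i})-f(x_k)}{\mu_k}\,u_{k,i}. \tag{9}$$

The $u_{k,i}$ are independent $\mathcal N(0,I)$ vectors, and the $\mu_k>0$ are deterministic. The matrices $A$, $B$ and $C$ are unchanged. We put $\sigma=\sqrt{(n+1)/t}$.

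**Lemma 1.** *Let $\nabla f$ be $L$-Lipschitz and let $m\ge2$. Then $g_k=\nabla f(x_k)+v_k+v_k'$, where, conditionally on the past, $Ev_k=0$ and*

$$\|v_k\|_{L^m}\le(m-1)\sigma\|\nabla f(x_k)\|,\qquad \|v'_k\|_{L^m}\le\delta_k:=\tfrac12L\mu_k(n+3m)^{3/2}.$$

*Moreover, for every symmetric matrix $S$, again conditionally on the past,*

$$E\,v_k^\top Sv_k=\tfrac1t\big(\|\nabla f(x_k)\|^2\operatorname{tr}S+\nabla f(x_k)^\top S\nabla f(x_k)\big). \tag{10}$$

## 3 ZO counterparts of arbitrary linear methods

Throughout this section, the method has rate $\rho$ and its ZO counterpart is run from a deterministic point $x_0$.

### 3.1 General methods and strong convexity

**Theorem 3.** *Let $f\in\mathcal F_{\beta,L}$.*

*(i) Let $m\ge2$ and $r=\rho\,(1+(m-1)\sigma\Lambda)$. Then, for all $k\ge0$,*

$$\|x_k-x^*\|_{L^m}\le\Gamma\Big(r^k\xi_0+\rho\sum_{j<k}r^{k-1-j}\delta_j\Big).$$

*For the next two statements, assume that $\sum_k\rho^{-2k}\mu_k^2<\infty$.*

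*(ii) If $f$ is twice differentiable at $x^*$ and $6\sigma\Lambda\le1-\rho$, then*

$$\limsup_{k\to\infty}\big(E\|x_k-x^*\|^2\big)^{1/k}\le\rho^2\Big(1+\Lambda^2\,\frac{n+1}{t}\Big).$$

*(iii) If $f\in\mathcal F_{\beta+\epsilon\ell,\,L-\epsilon\ell}$ with $\epsilon\in(0,\frac12)$, and $t>(n+1)L^2\Gamma_\epsilon^2$, then $E\|x_k-x^*\|^2=o(\rho^{2k})$.*

For constant $\mu$ and $r<1$, part (i) gives global convergence to a neighbourhood whose radius is proportional to $\mu$. There is no variance term in this radius. Higher moments give high-probability bounds by Markov's inequality.

Part (iii) applies whenever the method is tuned with some margin in $\beta$ and $L$. A finite number of directions, the same for all methods, then gives convergence to $x^*$ with no loss in the guaranteed rate.

### 3.2 Accelerated methods

The constants in Theorem 2 decrease as the method becomes faster. Direct substitution gives the following.

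**Corollary 2.** *Let $\kappa\ge2$, and let the method have rate $\rho=1-c/\sqrt\kappa$. Then $\Lambda\le102/c^2$, and every run of (2) satisfies*

$$\|x_k-x^*\|\le\frac{68}{c^2\beta}\Big(\rho^k\|\nabla f(x_0)\|+\max_{j<k}\|e_j\|\Big).$$

*Relative errors of size $\alpha\le c^3/(204\sqrt\kappa)$ leave the rate at most $1-c/(2\sqrt\kappa)$. The same bound holds for $r$ in Theorem 3(i), with $m=2$, when $\sigma\le c^3/(204\sqrt\kappa)$.*

This covers NAG with its standard accelerated parameters, and the triple momentum method. No convergent method has a gain below $1/\beta$, since a constant error $e$ moves the minimiser of $\frac\beta2\|x\|^2$ to $-e/\beta$. Hence a linear method whose speed has the optimal order necessarily has an ISS gain of the optimal order.

### 3.3 $L_2$ regularisation

Theorem 3 concerns the unmodified oracle (9) and needs more than $n$ directions. At that cost one could also use coordinate differences, to which Theorem 2 applies directly. We now give a setting in which $t$ is independent of $n$.

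Let $f=f_0+\frac\beta2\|\cdot\|^2$, where $f_0$ is $C^2$ and

$$0\preceq\nabla^2f_0(x)\preceq S\preceq\ell I\qquad\text{for all }x.$$

Put $\tau=\operatorname{tr}S/\ell$. For logistic regression with data of norm at most one, we may take $\ell=1/4$, and then $\tau\le1$ in every dimension. As in [FBS26, Section 3.3], the regulariser is differentiated exactly. Thus the method receives $\beta x_k+g_k$, where $g_k$ is the estimate (9) for $f_0$ with $\mu_k\equiv\mu$.

**Theorem 4.** *Fix $r\in(\rho,1)$ and put*

$$\alpha=\frac{68\rho}{(1-\rho)\sqrt{r^2-\rho^2}}\sqrt{\frac{\tau+1}{t}},\qquad \delta=\tfrac12\ell\mu(n+6)^{3/2}.$$

*If $t$ is large enough that $\alpha\le1$ and $\rho(1+\alpha\Lambda)\le r$, then, for all $k\ge0$,*

$$\|Ex_k-x^*\|\le\Gamma\Big(r^k\xi_0+\frac{\rho\,(\alpha\beta\|x^*\|+\delta)}{1-r}\Big).$$

The dimension enters only through $\delta$, which is made small by the choice of $\mu$ at no cost in evaluations. So the mean iterate of every linear method reaches a prescribed accuracy with a dimension-free total number of function values.

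## 4 Extremal examples

Every real rational function $Z$ with $Z(0)=1$ and $Z(1)=\kappa$ comes from a controllable linear method. Indeed, $H=(Z-1)/(L-\beta Z)$ vanishes at $0$ and has a pole at $1$. A minimal realisation of $H$ therefore has an eigenvector with eigenvalue $1$, which by observability can be scaled to give $z^\circ$.

Consider

$$Z_1(s)=\frac{1+\rho s}{(1-\rho s)(1-\rho^2s)},\qquad Z_2(s)=\frac{(1+\rho s)(1-\rho^4s^2)}{1-\rho s},$$

with $\kappa=(1-\rho)^{-2}$ and $\kappa=(1+\rho)^2(1+\rho^2)$, respectively. Both satisfy (4) with $Q=(1+\omega)/(1-\omega)$. The admissible pairs are $(\rho\omega,0)$ and $(0,\rho^2\omega^2)$, so both methods have rate $\rho$. The first is the triple momentum method. The second is a slow method for well-conditioned problems.

**Theorem 5.** *(i) Every linear method with rate $\rho$ satisfies $\kappa(1-\rho)^2\le1$, with equality only if $Z=Z_1$. For this method, $\Gamma$ in (6) cannot be replaced by a number smaller than $\Gamma/34$.*

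*(ii) Let $\rho\ge\frac12$, and run either of the two methods on $f=\frac L2\|x\|^2$ from $x_0\ne0$. With errors $e_k=\alpha\nabla f(x_k)$, $\alpha>0$,*

$$\limsup_k\|x_k\|^{1/k}\ge\min\big\{1,\ \rho\,(1+\alpha\Lambda/240)\big\}.$$

*For the ZO counterpart, with any smoothing parameters,*

$$\limsup_k\big(E\|x_k\|^2\big)^{1/k}\ge\min\Big\{1,\ \rho^2\Big(1+\frac{\Lambda^2}{240^2}\,\frac{n+1}t\Big)\Big\}.$$

Thus Corollary 1 and Theorem 3(ii) are sharp up to constants, both for accelerated methods and for bounded $\kappa$. The inequality in (i) is known [DT22]; see also [SE21]. The normal form adds the equality case among all linear methods.

**Remark 1.** Convergence on quadratics alone is not enough for Theorem 2. With Polyak's parameters, HB has $Z=((1+\rho s)/(1-\rho s))^2$ and rate $\rho$ on quadratics. Its response to a single error on $\frac\beta2x^2$ has order $k\rho^k$, so (6) fails for every constant.

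**Remark 2.** The restriction to one gradient per time-invariant step is also needed. Let $g$ and $g'$ be two evaluations of the gradient at the same point. For every $N$, the update $x^+=x-g/L-N(g-g')$ coincides with GD when there are no errors. Its gain is unbounded as $N\to\infty$.

## 5 Conclusion and future directions

For linear time-invariant methods, the transfer principle proposed in [FBS26] holds globally and with universal constants. The asymptotic rate on $\mathcal F_{\beta,L}$ determines a transient bound, an ISS gain, a tolerance to relative errors and a sufficient number of Gaussian directions.

Two quantitative questions remain open. For objectives with neither a second derivative at $x^*$ nor a margin, we bound the ZO loss of rate by a multiple of $\sqrt{n/t}$, while our lower bound has order $n/t$. Also, $\Lambda$ is shown to be sharp only at the two ends of the range of $\kappa$. We make no optimality claim for the number of directions in Theorems 3(iii) and 4. It would also be interesting to find a normal form for proximal splitting methods.

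## References

- [BLR15] R. Boczar, L. Lessard, B. Recht. Exponential convergence bounds using integral quadratic constraints. *IEEE CDC*, 2015.
- [CHVL18] S. Cyrus, B. Hu, B. Van Scoy, L. Lessard. A robust accelerated optimization algorithm for strongly convex functions. *ACC*, 2018.
- [DT22] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.
- [FBS26] A. A. Farzin, P. Braun, I. Shames. From cursed to competitive: closing the ZO–FO gap via input-to-state stability. arXiv:2604.25372, 2026.
- [Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
- [FPBS26] A. A. Farzin, Y.-M. Pun, P. Braun, I. Shames. Spherical-design oracles for zeroth-order optimisation: deterministic, variance-free gradient estimation. arXiv:2610.24373, 2026.
- [Fre18] R. A. Freeman. Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates. *ACC*, 2018.
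- [GTD23] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- [KS24] A. Kharitenko, C. W. Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. *IEEE Trans. Automat. Control*, 2024.
- [LRP16] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- [MGN+23] S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- [MSE21] S. Michalowsky, C. Scherer, C. Ebenbauer. Robust and structure exploiting optimisation algorithms: an integral quadratic constraint approach. *Int. J. Control*, 2021.
- [NS17] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
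- [PTJ26] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
- [SE21] C. Scherer, C. Ebenbauer. Convex synthesis of accelerated gradient algorithms. *SIAM J. Control Optim.*, 2021.
- [SLB11] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- [SSCK23] L. Su, P. Seiler, J. Carrasco, S. Z. Khong. On the necessity and sufficiency of discrete-time O'Shea–Zames–Falb multipliers. *Automatica*, 2023.
- [SZL+26] M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.
- [THG17] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- [VFL18] B. Van Scoy, R. A. Freeman, K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*, 2018.
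- [VGDS23] A. Vasin, A. Gasnikov, P. Dvurechensky, V. Spokoiny. Accelerated gradient methods with absolute and relative noise in the gradient. *Optim. Methods Softw.*, 2023.
- [WB68] J. C. Willems, R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Automat. Control*, 1968.
- [YYFL23] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.
- [ZF68] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

## Appendix A. Comparison with prior work

| Reference | Methods | Starting point | Conclusion |
|---|---|---|---|
| [FBS26] | GD; HB and NAG with small momentum | Lyapunov function and variance bound | Local ISS of the mean ZO iterate |
| [SLB11, CHVL18, VGDS23] | Particular accelerated methods | A proof for each method | Bounds under inexact gradients |
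| [LRP16, MSE21] | Linear methods | A feasible matrix inequality | Bounds that depend on its solution |
| [KS24] | Lur'e systems | Stability in all dimensions | Existence of a multiplier |
| [MGN+23, YYFL23, PTJ26, SZL+26] | Particular ZO methods | Information on the Hessian spectrum | Rates or stability conditions with an effective dimension |
| This paper | All linear methods | Asymptotic rate only | Global ISS at that rate, with universal constants |

An analysis tailored to one method can give better constants for that method. Our bounds hold for all linear methods at once.

## Appendix B. Additional details and proofs of Section 2

Put $A_\beta=A+\beta BC$. For a solution of (2), let $g_k=\nabla f(x_k)+e_k$ and define

$$w_k=g_k-\beta x_k,\qquad w'_k=g_k-Lx_k=w_k-\ell x_k .$$

Then $z_{k+1}=A_\beta z_k+Bw_k$. If $z_0=0$, the formal power series satisfy $x=-Hg$, so $w=(1+\beta H)g$ and $w'=(1+LH)g$. Since the input is arbitrary, we obtain

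$$w'=Zw,\qquad Z(s)=1-\ell s\,C(I-sA_\beta)^{-1}B. \tag{11}$$

We will also use that every $\rho$-admissible pair satisfies $a(1)\le\rho$ and $b(1)\le\rho$.

### Proof of Theorem 1, direct part

**Step 1: quadratic objectives.** For $f=\frac\beta2x^2$, the exact iterates are $CA_\beta^kz_0$. Taking $z_0=B$ shows that the Taylor series of $Z$ converges for $|s|<1/\rho$. Taking $z_0=z^\circ$ shows that

$$\eta_k:=CA_\beta^kz^\circ\to0. \tag{12}$$

Since $(I-A_\beta)z^\circ=-\beta B$, we have $\sum_{j<k}CA_\beta^jB=(\eta_k-1)/\beta$. Hence $Z(1)=1+\ell/\beta=\kappa$.

**Step 2: a multiplier exists.** Fix $r\in(\rho,1)$ such that no eigenvalue of $A_\beta$ has modulus $r$. Let $\Pi$ be the set of non-negative sequences $(\pi_j)_{j\in\mathbb Z\setminus\{0\}}$ with

$$\sum_j\pi_jr^{-j}\le1,\qquad \sum_j\pi_jr^{j}\le1. \tag{13}$$

This set is convex. It is closed in the space of summable sequences and satisfies $\pi_j\le r^{|j|}$, so it is compact. Put $M_\pi(\omega)=1-\sum_j\pi_j\omega^j$. We claim that some $\pi\in\Pi$ satisfies

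$$\operatorname{Re}\big[M_\pi(\omega)Z(\omega/r)\big]\ge0\qquad\text{for all }|\omega|=1. \tag{14}$$

Suppose not. By compactness, there are $\omega_1,\dots,\omega_N$ on the unit circle such that every $\pi\in\Pi$ violates (14) at one of them. Put $s_i=\omega_i/r$. The vectors $(\operatorname{Re}[M_\pi(\omega_i)Z(s_i)])_{i\le N}$ form a compact convex set that is disjoint from the non-negative orthant. Strict separation gives weights $\lambda_i\ge0$ such that the numbers

$$c_j=-\sum_{i=1}^N\lambda_i\operatorname{Re}\big[\omega_i^jZ(s_i)\big]$$

satisfy $\sum_{j\neq0}\pi_jc_j<c_0$ for all $\pi\in\Pi$. In particular, $c_0>0$.

Apply linear programming duality to the sequences in $\Pi$ supported on $|j|\le J$. It gives $\varphi,\psi\ge0$ such that

$$\varphi+\psi=c_0,\qquad c_j\le r^{-j}\varphi+r^j\psi \tag{15}$$

for $|j|\le J$, where we have increased $\psi$ if necessary. These solution sets are compact and nested in $J$, so one pair satisfies (15) for all $j$.

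We now construct a slow trajectory in $\mathbb C^N\cong\mathbb R^{2N}$. For $k\ge0$, define coordinatewise

$$p_k^{(i)}=\sqrt{\lambda_i}\,s_i^{-k},\qquad q_k^{(i)}=-Z(s_i)\,p_k^{(i)},\qquad z_k^{(i)}=s_i(I-s_iA_\beta)^{-1}B\,p_k^{(i)}.$$

Then $z_{k+1}=A_\beta z_k+Bp_k$, and by (11) the point $x_k=Cz_k$ satisfies $\ell x_k=p_k+q_k$. For the real inner product we have $\langle p_k,q_j\rangle=r^{k+j}c_{k-j}$. Therefore (15) gives

$$\langle p_k,q_j\rangle\le r^{2j}\varphi+r^{2k}\psi,\qquad\text{with equality for }j=k. \tag{16}$$

Define

$$\Phi(q)=\max\Big\{0,\ \sup_{k\ge0}\big(\langle p_k,q\rangle-r^{2k}\psi\big)\Big\}.$$

This function is finite and convex, and it is minimised at $0$. By (16), the $j$-th affine piece is active at $q_j$, so $p_j\in\partial\Phi(q_j)$. Set

$$f(x)=\frac\beta2\|x\|^2+\frac1\ell\min_q\Big\{\Phi(q)+\frac12\|\ell x-q\|^2\Big\}.$$

The second term is a rescaled Moreau envelope, so it is convex with $\ell$-Lipschitz gradient. Thus $f\in\mathcal F_{\beta,L}$, and $x^*=0$.

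At $x=x_k$, the minimum is attained at $q_k$, so $\nabla f(x_k)=\beta x_k+p_k$. Hence $(z_k)$ solves (2) without errors. However,

$$\ell^2\|x_k\|^2\ge2\langle p_k,q_k\rangle=2c_0r^{2k},$$

which contradicts the rate $\rho<r$. This proves (14).

**Step 3: factorisation.** Adding the inequalities in (13) shows that $\sum_j\pi_j<1$. Consider the random walk $(S_k)$ on $\mathbb Z$, started at $0$, that jumps by $j$ with probability $\pi_j$ and is killed with the remaining probability.

Let $a_j$ be the probability that the walk visits the positive integers and does so first at $j$. Define $b_j$ in the same way for the negative integers and the point $-j$. The Wiener–Hopf factorisation [Fel71, Section XVIII.3] states that, for a constant $c>0$,

$$M_\pi(\omega)=c\,(1-a(\omega))(1-b(1/\omega)),\qquad|\omega|=1. \tag{17}$$

By (13), the processes $r^{-S_k}$ and $r^{S_k}$, set to zero after killing, are non-negative supermartingales. Optional stopping gives $a(1/r)\le1$ and $b(1/r)\le1$. The coefficients of $\omega^j$ and $\omega^{-j}$ in (17) are non-positive for $j\ge1$, which is exactly (3). So $(a,b)$ is $r$-admissible.

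The function

$$Q_r(\omega)=Z(\omega/r)\,\frac{1-a(\omega)}{1-b(\omega)}$$

is analytic on a neighbourhood of the closed unit disc. On the circle, the left side of (14) equals $c|1-b(\omega)|^2\operatorname{Re}Q_r(\omega)$. By the minimum principle, $\operatorname{Re}Q_r\ge0$ on the disc. Also $Q_r(0)=1$.

**Step 4: passage to the exact rate.** Let $r\downarrow\rho$ along a sequence for which every $a_j$ and $b_j$ converges. By Fatou's lemma, the limit pair is $\rho$-admissible. For $|\omega|<1$, dominated convergence gives

$$Q_r(\omega)\to Q(\omega):=Z(\omega/\rho)\,\frac{1-a(\omega)}{1-b(\omega)},$$

where $(a,b)$ now denotes the limit pair. The function $Q$ is analytic by Step 1, and it has the required properties. ∎

### Two lemmas

In the rest of this appendix, a hat denotes the scaling $\hat x_k=\rho^{-k}x_k$. The first lemma is a finite-horizon form of the inequality of [WB68]. The signs of the factors in (17) are what allow us to stop the sum at any time.

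**Lemma 2.** *Let $(a,b)$ be $\rho$-admissible. Let $f\in\mathcal F_{\beta+\epsilon\ell,\,L-\epsilon\ell}$, with $0\le\epsilon<\frac12$ and $x^*=0$. For arbitrary points $x_k$, put $p_k=\nabla f(x_k)-\beta x_k$ and $q_k=Lx_k-\nabla f(x_k)$. Then, for all $T\ge0$,*

$$\sum_{k=0}^T\big\langle((1-b)\hat p)_k,\ ((1-a)\hat q)_k\big\rangle\ \ge\ \epsilon^2\ell^2(1-\rho)^2\sum_{k=0}^T\|\hat x_k\|^2 .$$

*Proof.* The left side equals $\sum_{i,j=0}^TW_{ij}\langle\hat p_i,\hat q_j\rangle$, where

$$W_{ij}=\sum_{k=\max\{i,j\}}^T(1-b)_{k-i}(1-a)_{k-j}.$$

For $i>j$, condition (3) gives

$$W_{ij}=-a_{i-j}+\sum_{l=1}^{T-i}b_l\,a_{i-j+l}\le0.$$

The case $i<j$ is symmetric.

Let $\vartheta\in\{\rho,1\}$ and $\gamma_k=1-\sum_{l=1}^ka_l\vartheta^l$. This sequence is positive and non-increasing. Hence

$$\sum_jW_{ij}\vartheta^{i-j}=\gamma_i-\sum_{l=1}^{T-i}b_l\vartheta^{-l}\gamma_{i+l}\ \ge\ (1-a(\vartheta))(1-b(1/\vartheta)).$$

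The same bound holds for columns, with $a$ and $b$ exchanged. Taking $\vartheta=\rho$ shows that the matrix $(\rho^{-i-j}W_{ij})$ has non-negative row and column sums. Taking $\vartheta=1$ shows that the row and column sums of $W$ are at least $(1-\rho)^2$.

Next let $h=f-f(0)-\frac\beta2\|\cdot\|^2$, $p=\nabla h$ and $q(x)=\ell x-p(x)$. Define

$$\phi=\ell h-\tfrac12\|p\|^2,\qquad \phi^\dagger=\langle p,q\rangle-\phi,\qquad c=\epsilon^2\ell^2.$$

With $D=h(y)-h(x)-\langle p(x),y-x\rangle$, expansion gives

$$\phi^\dagger(x)+\phi(y)-\langle p(x),q(y)\rangle=\ell D-\tfrac12\|p(x)-p(y)\|^2\ \ge\ \epsilon\ell D\ \ge\ \tfrac c2\|x-y\|^2 .$$

The first inequality holds because $h$ is convex with $(1-\epsilon)\ell$-Lipschitz gradient. The second holds because $h$ is $\epsilon\ell$-strongly convex.

Setting $x=0$ or $y=0$ shows that $F=\phi-\frac c2\|\cdot\|^2$ and $F^\dagger=\phi^\dagger-\frac c2\|\cdot\|^2$ are non-negative. Moreover,

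$$\langle p_i,q_j\rangle-c\langle x_i,x_j\rangle\le F^\dagger(x_i)+F(x_j),\qquad\text{with equality for }i=j.$$

Multiply by $\rho^{-i-j}W_{ij}$ and sum. The off-diagonal weights are non-positive and the row and column sums are non-negative, so

$$\sum_{i,j}W_{ij}\langle\hat p_i,\hat q_j\rangle\ge c\sum_{i,j}W_{ij}\langle\hat x_i,\hat x_j\rangle\ge\frac c2\sum_{i,j}W_{ij}\big(\|\hat x_i\|^2+\|\hat x_j\|^2\big)\ge c(1-\rho)^2\sum_k\|\hat x_k\|^2. \qquad∎$$

**Lemma 3.** *Let $Q$ be analytic in the unit disc, with real coefficients, $Q(0)=1$ and $\operatorname{Re}Q\ge0$. Let $U$ be a sequence in $\mathbb R^n$, let $V=QU$, and put $\mathcal E_k=\sum_{j=0}^k\langle U_j,V_j\rangle$, with $\mathcal E_{-1}=0$. Then $\mathcal E_k\ge0$ and*

$$\max\{\|U_k\|,\|V_k\|\}\le\sqrt{\mathcal E_k}+\sqrt{\mathcal E_{k-1}}.$$

*Proof.* By Herglotz's theorem, there is a probability measure $\nu$ on the unit circle such that $Q_j=2\int\zeta^j\,d\nu(\zeta)$ for $j\ge1$. Put $X_k(\zeta)=\sum_{j=0}^k\zeta^{k-j}U_j$, so that $X_k=\zeta X_{k-1}+U_k$. Then

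$$\int\zeta X_{k-1}\,d\nu=\frac{V_k-U_k}2,\qquad\int X_k\,d\nu=\frac{V_k+U_k}2 .$$

It follows that

$$\int\|X_k\|^2d\nu-\int\|X_{k-1}\|^2d\nu=\|U_k\|^2+\langle U_k,V_k-U_k\rangle=\langle U_k,V_k\rangle.$$

Thus $\mathcal E_k=\int\|X_k\|^2d\nu$. By the Cauchy–Schwarz inequality, $\|V_k+U_k\|\le2\sqrt{\mathcal E_k}$ and $\|V_k-U_k\|\le2\sqrt{\mathcal E_{k-1}}$. The triangle inequality completes the proof. ∎

### Proof of Theorem 2

Subtracting the equilibrium $z^\circ\otimes x^*$, we may assume that $x^*=0$. In Steps 1–3 we also assume that $z_0=0$.

**Step 1: the iterates.** With $p$ and $q$ as in Lemma 2, we have $w=p+e$ and $w'=e-q$. Put

$$U=(1-b)\hat w,\qquad V=(1-a)\hat w',\qquad e^a=(1-a)\hat e,\qquad e^b=(1-b)\hat e.$$

By (4) and (11), $V=QU$. Also $(1-b)\hat p=U-e^b$ and $(1-a)\hat q=e^a-V$. Lemma 2 therefore gives

$$\mathcal E_T+\epsilon^2\ell^2(1-\rho)^2\sum_{k=0}^T\|\hat x_k\|^2\le\sum_{k=0}^T\Big(\langle U_k,e^a_k\rangle+\langle e^b_k,V_k\rangle-\langle e^b_k,e^a_k\rangle\Big), \tag{18}$$

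where $\epsilon=0$ in part (i).

Fix $K$. Since $x_K$ does not depend on $e_K$, we may set $e_K=0$. Let

$$\Sigma=\sum_{j\le K}\|\hat e_j\|=\rho^{-K}\xi_K,\qquad R=\max_{T\le K}\sqrt{\mathcal E_T}.$$

Both $\sum_{k\le K}\|e_k^a\|$ and $\sum_{k\le K}\|e_k^b\|$ are at most $2\Sigma$. By Lemma 3, $\|U_k\|$ and $\|V_k\|$ are at most $2R$ for $k\le K$. So (18) gives $R^2\le8R\Sigma+4\Sigma^2$, and hence $2R\le17\Sigma$.

The series $1/(1-b)$ has non-negative coefficients with sum $1/(1-b(1))$, and similarly for $a$. Therefore

$$\|w_K\|\le\frac{17\,\xi_K}{1-b(1)},\qquad\|w'_K\|\le\frac{17\,\xi_K}{1-a(1)}. \tag{19}$$

Since $\ell x_K=w_K-w_K'$ and $a(1),b(1)\le\rho$, we obtain $\|x_K\|\le\Gamma\xi_K$.

**Step 2: the gradients.** Herglotz's representation gives $Q(\rho)\le(1+\rho)/(1-\rho)$, and admissibility gives $a(\rho)\le\rho^2$. Evaluating (4) at $\omega=\rho$ yields

$$\kappa=Q(\rho)\,\frac{1-b(\rho)}{1-a(\rho)}\le\frac{1-b(\rho)}{(1-\rho)^2}. \tag{20}$$

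Also $2b(1)\le b(\rho)+b(1/\rho)\le b(\rho)+1$. Hence $1-b(1)\ge\frac12\kappa(1-\rho)^2$.

Let $\chi$ be the minimum in the definition of $\Lambda$. We have shown that $1/(1-b(1))\le2\chi$, and clearly $1/(\kappa(1-\rho))\le\chi$. As $e_K=0$, we have $\ell\nabla f(x_K)=Lw_K-\beta w_K'$. So (19) gives

$$\|\nabla f(x_K)\|\le\frac{17L}{\ell}(2\chi+\chi)\,\xi_K=\Lambda\xi_K.$$

**Step 3: the estimate with a margin.** Return to arbitrary errors, and put

$$X=\ell\Big(\sum_{k\le T}\|\hat x_k\|^2\Big)^{1/2},\qquad Y=\Big(\sum_{k\le T}\|\hat e_k\|^2\Big)^{1/2}.$$

The right side of (18) equals

$$\sum_{k\le T}\Big(\langle((1-b)\hat p)_k,e_k^a\rangle-\langle e_k^b,((1-a)\hat q)_k\rangle+\langle e_k^b,e_k^a\rangle\Big).$$

Convolution with $1-a$ or $1-b$ has norm at most $2$ on square-summable sequences. Also $\|p_k\|,\|q_k\|\le\ell\|x_k\|$. Thus

$$\epsilon^2(1-\rho)^2X^2\le8XY+4Y^2.$$

Either $X\le4Y$, or the right side is at most $9XY$. In both cases $X\le9Y/(\epsilon^2(1-\rho)^2)$, which is (8) for $z_0=0$.

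**Step 4: a general starting point.** Extend the run to $k<0$ by

$$z_k=z^\circ\otimes x_0,\qquad x_k=x_0,\qquad e_k=-\nabla f(x_0).$$

Then (2) holds for all integers $k$, and $\xi_k=\sum_{-\infty<j<k}\rho^{k-j}\|e_j\|$ for $k\ge0$.

For $N\ge1$ and $k\ge-N$, put $z_k^N=z_k-(A_\beta^{k+N}z^\circ)\otimes x_0$. This sequence starts from zero at time $-N$ and satisfies $z^N_{k+1}=A_\beta z_k^N+Bw_k$. It therefore solves (2), with outputs $x_k^N=x_k-\eta_{k+N}x_0$ and errors

$$e_k^N=w_k-\nabla f(x_k^N)+\beta x_k^N,\qquad\|e_k^N-e_k\|\le\ell\,|\eta_{k+N}|\,\|x_0\|.$$

Apply Steps 1–3 to this run and let $N\to\infty$. By (12) and dominated convergence, we obtain (6) and (8). Summing the geometric series in $\xi_k$ gives (7). ∎

### Proof of Theorem 1, converse part

Step 1 of the preceding proof uses only (4). By controllability, any state can be reached from $z^\circ\otimes x^*$ by a suitable choice of $d$ errors. Setting all later errors to zero gives $\|x_k-x^*\|=O(\rho^k)$ from that state. ∎

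### Proof of Lemma 1

Put $v_k=(\frac1t\sum_iu_{k,i}u_{k,i}^\top-I)\nabla f(x_k)$, which has conditional mean zero. Identity (10) follows from

$$E[(u^\top y)^2\,u^\top Su]=\|y\|^2\operatorname{tr}S+2y^\top Sy.$$

With $S=I$, it gives $\|v_k\|_{L^2}=\sigma\|\nabla f(x_k)\|$.

A polynomial $P$ of degree two in Gaussian variables satisfies $\|P\|_{L^m}\le(m-1)\|P\|_{L^2}$ [Jan97, Chapter 5]. Apply this to each coordinate of $v_k$, and use Minkowski's inequality in $L^{m/2}$. This gives the bound on $v_k$.

Finally, smoothness gives $\|v'_k\|\le\frac{L\mu_k}{2t}\sum_i\|u_{k,i}\|^3$. We conclude with the bound $E\|u\|^{j}\le(n+j)^{j/2}$ for $j\ge2$ [NS17, Lemma 1]. ∎

## Appendix C. Proofs of the theorems of Section 3

### Proof of Theorem 3

Assume that $x^*=0$. Theorem 2 holds on every sample path, with $e_k=v_k+v_k'$.

**(i)** By (5), (6) and Lemma 1,

$$\|\xi_{k+1}\|_{L^m}\le\rho\big(1+(m-1)\sigma\Lambda\big)\|\xi_k\|_{L^m}+\rho\delta_k.$$

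Iterate this inequality and apply (6).

**(ii)** The hypothesis gives $\rho(1+3\sigma\Lambda)\le\sqrt\rho$. Since $\mu_k=O(\rho^k)$, part (i) with $m=4$ yields $\|x_k\|_{L^4}=O(\rho^{k/2})$.

Let $S_*=\nabla^2f(0)$, $R_k=\nabla f(x_k)-S_*x_k$ and $\gamma_k=\|S_*x_k\|_{L^2}$. For every $\eta>0$, differentiability at $0$ and the Lipschitz bound give a constant $C_\eta$ such that

$$\|R_k\|\le\eta\|S_*x_k\|+C_\eta\|x_k\|^2.$$

Consequently,

$$\|R_k\|_{L^2}\le\eta\gamma_k+O(\rho^k),\qquad\|v_k\|_{L^2}\le\sigma(1+\eta)\gamma_k+O(\rho^k).$$

Regard the iterates as a run on the quadratic $\frac12x^\top S_*x\in\mathcal F_{\beta,L}$, with errors $v_k+v_k'+R_k$. This system is linear, so

$$S_*x_k=F_k+\sum_{j<k}G_{k-j}(v_j+v_j'+R_j)$$

for deterministic vectors $F_k$ and matrices $G_i$. Theorem 2 gives $\|F_k\|=O(\rho^k)$ and $\|G_i\|\le\Lambda\rho^i$. The terms $G_{k-j}v_j$ are orthogonal in $L^2$.

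Fix $r>\rho\sqrt{1+\sigma^2\Lambda^2}$, and put $\theta=\rho/r$ and $N_K=\max_{k\le K}r^{-k}\gamma_k$. The preceding estimates give

$$N_K\le C'+\Lambda\Big(\frac{\sigma(1+\eta)\theta}{\sqrt{1-\theta^2}}+\frac{\eta\theta}{1-\theta}\Big)N_K,$$

where $C'$ does not depend on $K$. By the choice of $r$, we have $\Lambda\sigma\theta/\sqrt{1-\theta^2}<1$. So for small $\eta$ the coefficient of $N_K$ is below one, and $\gamma_k=O(r^k)$. Since $S_*\succeq\beta I$, the claim follows.

**(iii)** Put $N_T=(\sum_{k\le T}\rho^{-2k}E\|x_k\|^2)^{1/2}$, which is finite by (i). Take expectations in (8), and use $\|e_k\|_{L^2}\le\sigma L\|x_k\|_{L^2}+\delta_k$. This gives

$$N_T\le C'+\sigma L\Gamma_\epsilon N_T,$$

where $C'$ does not depend on $T$. Since $\sigma L\Gamma_\epsilon<1$, the series $\sum_k\rho^{-2k}E\|x_k\|^2$ converges. ∎

### Proof of Theorem 4

Write $g_k=\nabla f_0(x_k)+v_k+v_k'$ as in Lemma 1, so that $\|v'_k\|_{L^2}\le\delta$. We first remove the linear response to the noise.

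Let $\zeta_k$ be the output of the method, run from $0$ on $\frac\beta2\|x\|^2$, with errors $v_k$. By linearity, $\zeta_k=\sum_{j<k}P_{k-j}v_j$ for scalars $P_i$, and Theorem 2 gives $|P_i|\le\Gamma\rho^i$. In particular, $E\zeta_k=0$.

Subtracting the two state equations shows that $y_k=x_k-\zeta_k$ is a run on $f$ from $x_0$, with errors

$$e_k=\nabla f_0(x_k)-\nabla f_0(y_k)+v_k'.$$

Let $\xi_k$ be the sequence (5) for this run, and put $D_k=(\ell\,E\,\zeta_k^\top S\zeta_k)^{1/2}$.

We have $\nabla f_0(x_k)-\nabla f_0(y_k)=\bar S\zeta_k$ for an averaged Hessian $\bar S$ with $0\preceq\bar S\preceq S$. Since $\bar S^2\preceq\ell\bar S\preceq\ell S$, this difference has $L^2$ norm at most $D_k$. Thus

$$\|\xi_{k+1}\|_{L^2}\le\rho\big(\|\xi_k\|_{L^2}+D_k+\delta\big). \tag{21}$$

By (10) and the martingale property of the $v_j$,

$$D_k^2\le\ell^2\Gamma^2\,\frac{\tau+1}t\sum_{j<k}\rho^{2(k-j)}\|\nabla f_0(x_j)\|_{L^2}^2. \tag{22}$$

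Convexity of $f_0$ gives $\|\nabla f_0(y)-\nabla f_0(x^*)\|\le\|\nabla f(y)\|$. Also $\nabla f_0(x^*)=-\beta x^*$. With (6), these facts give

$$\|\nabla f_0(x_j)\|_{L^2}\le D_j+\Lambda\|\xi_j\|_{L^2}+\beta\|x^*\|. \tag{23}$$

Put

$$\psi_k=r^k\xi_0+\frac{\rho\,(\alpha\beta\|x^*\|+\delta)}{1-r},\qquad\Psi_k=\Lambda\psi_k+\beta\|x^*\|.$$

Note that $\Psi_j\le r^{j-k}\Psi_k$ for $j\le k$. We show by induction that

$$\|\xi_k\|_{L^2}\le\psi_k,\qquad D_k\le\alpha\Psi_k.$$

Both bounds hold for $k=0$. Suppose that they hold for all $j<k$. Then (21) gives

$$\|\xi_k\|_{L^2}\le\rho(1+\alpha\Lambda)\psi_{k-1}+\rho(\alpha\beta\|x^*\|+\delta)\le\psi_k.$$

Since $\alpha\le1$, the right side of (23) is at most $2\Psi_j$ for $j<k$. So (22) gives

$$D_k\le2\ell\Gamma\sqrt{\frac{\tau+1}t}\,\frac{\rho}{\sqrt{r^2-\rho^2}}\,\Psi_k=\alpha\Psi_k.$$

This completes the induction. Finally, $\|Ex_k-x^*\|=\|Ey_k-x^*\|\le\Gamma\psi_k$. ∎

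## Appendix D. Proof of Theorem 5

**(i)** The inequality follows from (20). Equality forces $b=0$, $a(\omega)=\rho\omega$ and $Q(\rho)=(1+\rho)/(1-\rho)$. The last condition forces the Herglotz measure of $Q$ to be the point mass at $1$. Hence $Z=Z_1$.

Run this method on $\frac\beta2x^2$ from $0$, with constant error $1$. Then $|x_k|\to1/\beta$ and $\xi_k\to\rho/(1-\rho)$. The ratio of these limits is

$$\frac{(\kappa-1)(1-\rho)}{\ell\rho}=\frac{2-\rho}{\ell(1-\rho)}\ge\frac\Gamma{34}.$$

**(ii)** On $f=\frac L2\|x\|^2$, the transfer function from errors to gradients is

$$G=-\frac{LH}{1+LH}=\frac{\kappa}{\kappa-1}\Big(\frac1Z-1\Big).$$

For the two methods,

$$\frac1{Z_1(-s)}=\frac{1+\rho s}{1-\rho s}\,(1+\rho^2s),\qquad\frac1{Z_2(-s)}=\frac{1+\rho s}{1-\rho s}\cdot\frac1{1-\rho^4s^2}.$$

Expanding these series gives, for $j\ge1$,

$$(-1)^jG_j\ge2\rho^j\quad\text{for }Z_1,\qquad(-1)^jG_j\ge\rho^j\,\frac{1-\rho^j}{1-\rho}\quad\text{for }Z_2.$$

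Let $\lambda=2$ in the first case and $\lambda=1/(3(1-\rho))$ in the second. For $\rho\ge\frac12$, we have $\Lambda\le68$ and $\Lambda\le80/(1-\rho)$, respectively. So $\lambda\ge\Lambda/240$ in both cases.

Let $r\in(\rho,1]$ and $\theta=\rho/r$. For $y\in\{\theta,\theta^2\}$, the mean of $(1-\rho^j)/(1-\rho)$ under the weights $(1-y)y^{j-1}$ is $1/(1-y\rho)$. This is at least $1/(3(1-\rho))$. Using Jensen's inequality for the squares, we obtain in both cases

$$G(-1/r)\ge\frac{\lambda\rho}{r-\rho},\qquad\sum_{j\ge1}G_j^2r^{-2j}\ge\frac{\lambda^2\rho^2}{r^2-\rho^2}. \tag{24}$$

For the relative errors, take $r=\min\{1,\rho(1+\alpha\lambda)\}$. By (24) and continuity, there is $s_0\in[-1/r,0)$ with $\alpha G(s_0)=1$. Equivalently, $1+(1+\alpha)LH(s_0)=0$. The generating function of the iterates is

$$x(s)=\frac{x_0}{(1-s)\big(1+(1+\alpha)LH(s)\big)},$$

which has a pole at $s_0$. Hence $\limsup_k\|x_k\|^{1/k}\ge r$.

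For the ZO counterpart, take $r^2=\min\{1,\rho^2(1+\sigma^2\lambda^2)\}$. On this quadratic, $v_k$ is an even function of the current directions and $v_k'$ is an odd one. So the errors are martingale differences, and $E\|e_k\|^2\ge\sigma^2\gamma_k$, where $\gamma_k=E\|\nabla f(x_k)\|^2$. Therefore

$$\gamma_k\ge\sigma^2\sum_{j<k}G_{k-j}^2\gamma_j .$$

If $J=\sum_k\gamma_kr^{-2k}$ were finite, (24) would give $J\ge\gamma_0+J$. This is impossible because $\gamma_0>0$. Hence $\limsup_k\gamma_k^{1/k}\ge r^2$, and $\gamma_k=L^2E\|x_k\|^2$ gives the claim. ∎
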